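\documentclass[letterpaper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thmA}{Theorem 1.a}
\newtheorem*{thmB}{Theorem 1.b}
\newtheorem*{thmC}{Theorem 2}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{ex}{Example}
\newtheorem{ass}{Assumption}
\newtheorem{syst}{System}

\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sn}[1]{\|#1\|_{\mathcal{P}}}

\title{\LARGE \bf A Short Proof of the Singly Exponential Bound\\
for the Consensus Decision Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
We consider a linear system that switches among $m$ real $n\times n$ matrices,
each of which fixes the all-ones vector and does not increase the gap between
the largest and the smallest entry of a vector. Chevalier, Hendrickx and Jungers
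gave graph criteria for convergence to consensus under every switching sequence
and under some switching sequence, and showed that both can be tested in
$O(3^nmn^2)$ arithmetic operations. We give a short, self-contained proof of
this theorem. One elementary inequality and its equality case replace the theory
of faces, the Lagarias--Wang lemma and the compactness argument of the original
proof.

We also recover their polynomial time test for convergence under every switching
sequence in the case of two undirected stochastic matrices.

\section{Introduction}

In a \emph{consensus system}, agents repeatedly revise their values in order to
agree on a common one. Such iterations are used to coordinate mobile agents
\cite{JLM} and in distributed optimization \cite{NO}. In the linear case they
take the form
$$x(t+1)=A(t)x(t),$$
where every row of $A(t)$ sums to one. Often all that is known about the
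matrices $A(t)$ is a finite set $S$ that contains them. One then wants to decide
from $S$ whether agreement is guaranteed, and whether it is possible.

\vspace{.5cm}

When the matrices are also nonnegative, that is, \emph{stochastic}, these
questions depend only on the positions of the zero entries. Paz \cite{Paz} and
Blondel and Olshevsky \cite{BO} answered the first one by following pairs of
disjoint sets of agents, and \cite{BO} shows that it is NP-hard. The second one
is solvable in polynomial time for stochastic matrices \cite{reach}. These
arguments use the absence of cancellation in products of nonnegative matrices.

\vspace{.5cm}

Chevalier, Hendrickx and Jungers \cite{CHJ} allow negative entries, provided that
no matrix increases $\max_ix_i-\min_ix_i$. Their main result reduces both
questions to properties of a \emph{graph of faces}, which can be tested in
$O(3^nmn^2)$ operations for $m$ matrices of size $n$. The proof rests on four
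lemmas. Two describe the faces of a general polyhedron, one encodes the faces of
an invariant polyhedron by sign vectors, and one, due to Lagarias and Wang
\cite{LW}, says that open faces are mapped into open faces. Two finiteness
propositions are then obtained with the help of a compactness argument. The later
paper \cite{tight} also relies on the Lagarias--Wang lemma, and we know of no
other proof in this generality.

\vspace{.5cm}

In this article, we prove the same result (Theorems 1.a, 1.b and 2), under the
same assumption, from the inequality
$$\sum_k y_kz_k\le\sum_k|y_k|\qquad\text{for } z\in[-1,1]^n .$$
Its equality case shows that rounding the state after every step has the same
outcome as rounding it once at the end. This replaces the four lemmas. The
inequality itself gives the contraction factor of a product as a maximum over a
finite set. This replaces the compactness argument. Faces are used neither in the
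proof of the criteria nor in the algorithm. They appear only when we check that
our graph is the one of \cite{CHJ}.

The graph, the sign vectors and the rounding map are taken from \cite{CHJ}, where
rounding serves to implement the algorithm. So are two routine steps: summing the
increments of a trajectory, and building a word one node at a time, as is usual
for synchronizing automata \cite{Volkov}. The inequality is the one behind the
classical formula for Dobrushin's coefficient of ergodicity \cite{Seneta,DSBV}.
Our contribution is the observation that its equality case supplies all the
geometry that the theorem needs.

\subsection{Outline}

Section \ref{setting} states the two problems. Section \ref{rounding} treats the
inequality and Section \ref{words} the convergence of trajectories. The graph
criteria are proved in Section \ref{graph} and the complexity bound in Section
\ref{complexity}. Section \ref{undirected}, which the main result does not need,
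deals with pairs of undirected stochastic matrices.

\section{Problem Setting}
\label{setting}

Let $S=\{A_1,\dots,A_m\}$ be a set of real $n\times n$ matrices. We take $n\ge2$,
the case of one agent being trivial. An initial condition $x_0\in\mathbb{R}^n$
and a \emph{switching sequence} $\sigma:\mathbb{N}\to\{1,\dots,m\}$ determine a
trajectory of the following system.

\begin{syst}
\label{sys}
$x(t+1)=A_{\sigma(t)}x(t)$, with $x(0)=x_0$.
\end{syst}

A trajectory \emph{converges to consensus} if it has a limit and this limit is a
multiple of $\one=(1,\dots,1)^\top$. We write
$$\sn{x}=\tfrac12\big(\max_ix_i-\min_ix_i\big),\qquad
\cP=\{x \mid \sn{x}\le1\}.$$
This seminorm vanishes exactly on the multiples of $\one$. The hypotheses of
\cite{CHJ} are the following, and they are in force throughout.

\begin{ass}
\label{ass}
Every $A\in S$ satisfies $A\one=\one$ and $\sn{Ax}\le\sn{x}$ for all $x$.
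\end{ass}

Stochastic matrices have both properties. For a word $w=w_1\dots w_k$ over
$\{1,\dots,m\}$, we put $A_w=A_{w_k}\cdots A_{w_1}$. These products inherit both
properties from their factors.

\begin{prob}[Asymptotic stability]
Does System \ref{sys} converge to consensus for every $\sigma$ and every $x_0$?
\end{prob}

\begin{prob}[Reachability of consensus]
Is there one sequence $\sigma$ under which System \ref{sys} converges to
consensus for every $x_0$?
\end{prob}

\section{Rounding the state}
\label{rounding}

\subsection{Sign vectors}

We center a vector $x$ by setting
$\bar x=x-\frac12(\max_ix_i+\min_ix_i)\one$. The largest entry of $\bar x$ is
$\sn{x}$ and the smallest is $-\sn{x}$. In particular, $\bar x\in[-1,1]^n$ when
$x\in\cP$.

\begin{defi}[Rounding]
For $x\in\cP$, the vector $r(x)$ is obtained from $\bar x$ by keeping the entries
equal to $1$ or $-1$ and replacing the others by $0$. The set $V$ consists of the
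zero vector and of the vectors in $\{-1,0,1\}^n$ that have entries of both signs.
\end{defi}

The map $r$ sends $\cP$ to $V$, fixes every element of $V$, and satisfies
$r(-x)=-r(x)$. Moreover, $r(x)=0$ if and only if $\sn{x}<1$, and
\begin{equation}
\label{pairs}
\begin{aligned}
r(x)_i=1&\iff x_i-x_j=2\text{ for some }j,\\
r(x)_j=-1&\iff x_i-x_j=2\text{ for some }i.
\end{aligned}
\end{equation}
By inclusion and exclusion, the nonzero elements of $V$ form
$N=\frac12(3^n-2^{n+1}+1)$ pairs $\pm v$.

\subsection{The inequality and its equality case}

\begin{lem}
\label{holder}
Let $y^\top\one=0$, and let $s\in\{-1,0,1\}^n$ be the vector of signs of $y$.
Then $s\in V$, and every $x\in\cP$ satisfies
$$y^\top x\le y^\top s,$$
with equality if and only if $r(x)_k=s_k$ whenever $s_k\ne0$.
\end{lem}

\begin{proof}
The entries of $y$ sum to zero, so $y$ is zero or has entries of both signs.
Hence $s\in V$. For the same reason $y^\top x=y^\top\bar x$, and so
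$$y^\top s-y^\top x=\sum_{k\,:\,s_k\ne0}|y_k|\,(1-s_k\bar x_k).$$
Each term is nonnegative. It vanishes exactly when $\bar x_k=s_k$, that is, when
$r(x)_k=s_k$.
\end{proof}

We apply this to the difference of two rows of a matrix.

\begin{lem}
\label{key}
For every word $w$ and every $x\in\cP$,
$$\textnormal{(a)}\quad \sn{A_wx}\le\max_{v\in V}\sn{A_wv},
\qquad\qquad
\textnormal{(b)}\quad r(A_wx)=r\big(A_w\,r(x)\big).$$
\end{lem}

\begin{proof}
Fix $i$ and $j$, let $y^\top$ be row $i$ of $A_w$ minus row $j$, and let $s$ be
the vector of signs of $y$. Since $A_w\one=\one$, Lemma \ref{holder} applies, and
$$(A_wx)_i-(A_wx)_j\;\le\;(A_ws)_i-(A_ws)_j\;\le\;2\sn{A_ws}\;\le\;2 .$$
Taking the maximum over $i$ and $j$ gives (a).

Whether the first inequality is an equality depends on $x$ only through $r(x)$,
and the other two do not involve $x$. The vectors $x$ and $r(x)$ have the same
rounding. Therefore the difference between entries $i$ and $j$ equals $2$ in
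$A_wx$ if and only if it equals $2$ in $A_w\,r(x)$. By (\ref{pairs}), this
gives (b).
\end{proof}

\section{Contracting words}
\label{words}

We call a word $w$ \emph{contracting} if $\sn{A_wv}<1$ for all $v\in V$. This
finite condition is enough to control all trajectories.

\begin{lem}
\label{conv}
If $\sigma$ is a concatenation of contracting words of a common length $L$, then
System \ref{sys} converges to consensus for every $x_0$.
\end{lem}

\begin{proof}
Let $\theta<1$ be the largest of the finitely many numbers $\sn{A_wv}$, where
$v\in V$ and $w$ is contracting of length $L$. By Lemma \ref{key}(a) and scaling,
each such word satisfies $\sn{A_wx}\le\theta\sn{x}$ for all $x$. Together with
Assumption \ref{ass}, this gives
$\sn{x(t)}\le\theta^{\lfloor t/L\rfloor}\sn{x_0}$.

For $A\in S$ we have $Ax-x=(A-I)\bar x$, and $\|\bar x\|_\infty=\sn{x}$. Hence
$$\|x(t+1)-x(t)\|_\infty\le\max_{A\in S}\|A-I\|_\infty\;\sn{x(t)} .$$
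The right-hand side is summable, so $x(t)$ has a limit. The seminorm of this
limit is zero.
\end{proof}

\section{Graph representation}
\label{graph}

\subsection{The two criteria}

\begin{defi}[Graph $\cG$]
The nodes of $\cG$ are $0$ and the $N$ pairs $\pm v$ of nonzero elements of $V$.
Each node $\pm v$, including $0$, has one outgoing edge for each label
$a\in\{1,\dots,m\}$, and this edge leads to $\pm r(A_av)$.
\end{defi}

All edges leaving $0$ are loops, so a walk that reaches $0$ stays there. Loops
count as cycles.

\begin{ex}
Let $S$ consist of the single matrix
$$A=\begin{pmatrix}0&1&0\\0&0&1\\-\frac12&\frac12&1\end{pmatrix}.$$
Its rows sum to one. Up to sign, the differences between entries of $Ax$ are
$x_2-x_3$, $\frac12(x_1-x_2)$ and $\frac12(x_1+x_2)-x_3$, so Assumption \ref{ass}
holds. The image of $(0,1,-1)$ is $(1,-1,-\frac12)$, which rounds to $(1,-1,0)$.
Naming each node by one of its two vectors, the edges leaving the six nonzero
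nodes are
\begin{align*}
(0,1,-1)&\to(1,-1,0)\to0, & (1,-1,1)&\to(1,-1,0),\\
(1,1,-1)&\to(1,-1,-1)\to0, & (1,0,-1)&\to0 .
\end{align*}
\end{ex}

By Lemma \ref{key}(b), for every $x\in\cP$ the edge labelled $a$ leads from
$\pm r(x)$ to $\pm r(A_ax)$. By induction, the walk from $\pm v$ labelled by a
word $w$ ends at $\pm r(A_wv)$. Thus, for $v\in V$,
\begin{equation}
\label{walk}
\text{the walk from $\pm v$ labelled $w$ ends at $0$}\iff\sn{A_wv}<1 .
\end{equation}
In particular, a word is contracting if and only if it leads every node to $0$.

\begin{thmA}
Under Assumption \ref{ass}, Problem 1 has a positive answer if and only if $\cG$
has no cycle other than the loops at $0$.
\end{thmA}

\begin{proof}
\textit{If.} A walk with $N$ edges cannot stay among the $N$ nonzero nodes, as it
would visit one of them twice. So every word of length $N$ is contracting, and
Lemma \ref{conv} applies to every $\sigma$.

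\noindent\textit{Only if.} Any other cycle avoids $0$. Let $\pm v$ be one of its
nodes, take $x_0=v$, and let $\sigma$ follow the labels of the cycle forever. By
(\ref{walk}), $\sn{x(t)}=1$ for all $t$, so this trajectory does not converge to
consensus.
\end{proof}

\begin{thmB}
Under Assumption \ref{ass}, Problem 2 has a positive answer if and only if $0$
can be reached from every node of $\cG$.
\end{thmB}

\begin{proof}
\textit{If.} Start with the empty word and treat the nonzero nodes in turn. For
each of them, follow the current word from that node, and append the labels of a
path from the node so reached to $0$. The nodes treated earlier are still led to
$0$. The final word is therefore contracting, and Lemma \ref{conv} applies to its
periodic repetition.

\noindent\textit{Only if.} If a trajectory starting at $v\in V$ converges to
consensus, then $\sn{x(t)}<1$ for some $t$. By (\ref{walk}), there is a walk from
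$\pm v$ to $0$.
\end{proof}

\subsection{Relation to the graph of faces}

We now check that these are the criteria of \cite{CHJ}. No other proof in this
article depends on this subsection.

A \emph{face} of $\cP$ is the set where a linear form attains its maximum over
$\cP$, and an \emph{open face} is the relative interior of a face. The graph of
faces has a node for each pair $\pm F$ of open faces. It has an edge from $\pm F$
to $\pm G$ when $AF\subseteq G\cup(-G)$ for some $A\in S$.

\begin{prop}
\label{faces}
The open faces of $\cP$ are the sets $F_v=\{x\in\cP\mid r(x)=v\}$, $v\in V$, and
$F_0=\textnormal{int}(\cP)$. Under Assumption \ref{ass}, the graph of faces is
$\cG$ with labels erased and parallel edges merged.
\end{prop}

\begin{proof}
The zero form gives the face $\cP$, whose interior is $F_0$. A nonzero form
$y^\top x$ that is bounded above on $\cP$ has $y^\top\one=0$, because $\cP$
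contains all multiples of $\one$. The sign vectors of the nonzero $y$ with
$y^\top\one=0$ are exactly the nonzero $s\in V$. By Lemma \ref{holder}, the
corresponding face is
$$\{c\one+z \mid c\in\mathbb{R},\; z_k=s_k\text{ if }s_k\ne0,\;
|z_k|\le1\text{ if }s_k=0\},$$
and here $z$ is the centered form of $c\one+z$. The number $c$ and the entries
$z_k$ with $s_k=0$ are affine coordinates on this set. Its relative interior is
thus obtained by making the inequalities strict, which gives $F_s$.

The sets $F_v$ are nonempty and disjoint, $F_{-v}=-F_v$, and
$AF_v\subseteq F_{r(Av)}$ by Lemma \ref{key}(b). So the two graphs have the same
edges.
\end{proof}

In this language, Lemma \ref{key}(b) is the Lagarias--Wang lemma for the
polyhedron $\cP$. The finiteness statements of \cite[Propositions 1.a and
1.b]{CHJ} follow as well, since a shortest cycle avoiding $0$ and a shortest path
to $0$ have at most $N$ edges.

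\section{Computational aspects}
\label{complexity}

As in \cite{CHJ}, exact arithmetic operations, comparisons and memory accesses
have unit cost.

\begin{thmC}
For $m$ matrices of size $n\times n$ satisfying Assumption \ref{ass},
$O(3^nmn^2)$ operations suffice to decide both Problem 1 and Problem 2.
\end{thmC}

\begin{proof}
Represent each nonzero node by its vector whose first nonzero entry is $1$, and
use this vector, read in base three, as an address. There are at most $3^n$ nodes
and $3^nm$ edges. Each edge requires one product $A_av$, in $O(n^2)$ operations,
followed by one rounding and one address computation, in $O(n)$ operations.

By Theorems 1.a and 1.b, it remains to look for a cycle among the nonzero nodes
and to explore the reversed graph from $0$. Depth-first search does both in time
linear in the size of the graph, which is $O(3^nm)$.
\end{proof}

\section{Pairs of undirected stochastic matrices}
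\label{undirected}

A stochastic matrix $A=(a_{ij})$ is \emph{undirected} if $a_{ij}>0$ implies
$a_{ji}>0$. We derive the side result of \cite{CHJ} on two such matrices. We keep
its idea of deleting squares from a word, and carry it out with entrywise
inequalities instead of closed faces.

\begin{prop}
Let $S=\{A_1,A_2\}$ consist of two undirected stochastic matrices. Problem 1 has
a positive answer if and only if System \ref{sys} converges to consensus for
every $x_0$ under each of the sequences $111\dots$, $222\dots$ and $1212\dots$.
\end{prop}

\begin{proof}
Necessity is clear. Assume convergence under the three sequences. It then also
holds under $2121\dots$, which becomes $1212\dots$ after one step. So for every
word $u$ of length two, $A_u^k$ tends to a stochastic matrix with equal rows, and
has a positive column for all large $k$.

Suppose that $\cG$ has a cycle through a nonzero node $\pm v$. Let $w$ label two
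turns of it, starting at $\pm v$. Then $w$ has even length, and $\sn{A_w^kv}=1$
for all $k$ by (\ref{walk}).

Each $A\in S$ has $(A^2)_{ii}=\sum_ja_{ij}a_{ji}>0$, so $A^2\ge\varepsilon I$
entrywise for some $\varepsilon>0$. Delete pairs of equal adjacent letters from
$w$ until the word has length two or is alternating. The length stays even, so
the result is $u^p$ for some word $u$ of length two and some $p\ge1$. As all
factors are nonnegative, $A_w\ge\delta A_u^p$ for some $\delta>0$.

For large $k$, the stochastic matrix $A_w^k$ therefore has a positive column, say
column $l$. The vector $A_w^kv$ lies in $[-1,1]^n$ and has seminorm $1$, so it
has an entry $1$ and an entry $-1$. The first forces $v_l=1$ and the second
forces $v_l=-1$. Hence no such cycle exists, and Theorem 1.a concludes the proof.
\end{proof}

The condition of the proposition says that the powers of each of $A_1$, $A_2$ and
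$A_2A_1$ tend to a matrix with equal rows. A stochastic matrix has this property
if and only if its Markov chain has exactly one closed communicating class and
this class is aperiodic \cite{Seneta}. This can be tested on the graph of the
matrix in polynomial time.

\begin{cor}
For two undirected stochastic matrices, Problem 1 is solvable in polynomial time.
\end{cor}

\section{Conclusion}

Under Assumption \ref{ass}, the two graph criteria of \cite{CHJ} and the bound
$O(3^nmn^2)$ follow from Lemma \ref{holder}, applied to differences of rows. The
inequality reduces contraction to a finite test, and its equality case shows that
a finite graph performs this test.

The argument is short because $\cP$ is a cube up to translation along $\one$. For
systems with other invariant polyhedra, which the theorems above do not cover,
the approach through faces in \cite{LW,CHJ,tight} remains the appropriate one.

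\end{document}
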